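# The Price of Linearizing Probit Regression

Claude

*Autonomous unpublished manuscript*

**Abstract**—Lan, Chiang, and Studer observed in 2018 that a linear estimator often matches the posterior mean in Bayesian probit regression. We determine how large the difference can be. For $M\ge3$ measurements with signal-to-noise ratio (SNR) at most $s$, the largest relative gap over all dimensions, designs, and Gaussian priors is
$$\min\{M^2s^4,\ Ms^3,\ M\sqrt s,\ M^2\}$$
up to absolute constants. We also find the exact leading constants of the two low-SNR regimes. The last regime reflects a dimension-free inequality: the signs of $M$ jointly Gaussian variables explain at most $O(M^2)$ times the variance that the best two of them explain. Finally, we show that low SNR alone does not justify linearization. Once $s\gg M^{-1/3}$, there are designs with unit-norm rows and isotropic priors on which the posterior mean is consistent, while every linear estimator is asymptotically no better than zero.

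## I. Introduction

We consider the problem of recovering $\mathbf x\in\mathbb R^N$ from the $M$ bits
$$\mathbf y=\operatorname{sign}(\mathbf D\mathbf x+\mathbf w).\tag{1}$$
The design $\mathbf D\neq\mathbf 0$ is deterministic and has rows $\mathbf d_m^T$. The vectors $\mathbf x\sim\mathcal N(\mathbf 0,\mathbf C_{\mathbf x})$ and $\mathbf w\sim\mathcal N(\mathbf 0,\mathbf I)$ are independent, and $\mathbf C_{\mathbf x}$ is invertible. We call $\max_m\mathbf d_m^T\mathbf C_{\mathbf x}\mathbf d_m$ the SNR.

Lan, Chiang, and Studer [1] computed the mean-squared error (MSE) of the best linear estimator for every design. In their experiments it was close to the optimal MSE, particularly at SNRs up to 0 dB. We ask how much of this agreement holds for *every* design.

### A. Relevant Prior Art

*1) Estimators:* The posterior mean (PM) $\hat{\mathbf x}^{\rm PM}=\mathbb E[\mathbf x|\mathbf y]$ minimizes $\mathit{MSE}(\hat{\mathbf x})=\mathbb E\|\mathbf x-\hat{\mathbf x}\|^2$, but it involves Gaussian orthant integrals. The linear minimum MSE (L-MMSE) estimator
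$$\hat{\mathbf x}^{\rm L}=\mathbb E[\mathbf x\mathbf y^T]\,\mathbb E[\mathbf y\mathbf y^T]^{-1}\mathbf y$$
has a closed form, by Bussgang's theorem [2] and the arcsine law [1], [3]. We compare the two through the *relative gap*
$$\Delta=\frac{\mathit{MSE}(\hat{\mathbf x}^{\rm L})-\mathit{MSE}(\hat{\mathbf x}^{\rm PM})}{\operatorname{tr}\mathbf C_{\mathbf x}-\mathit{MSE}(\hat{\mathbf x}^{\rm L})}=\frac{\mathbb E\|\hat{\mathbf x}^{\rm PM}-\hat{\mathbf x}^{\rm L}\|^2}{\mathbb E\|\hat{\mathbf x}^{\rm L}\|^2}.\tag{2}$$
Thus the PM explains $1+\Delta$ times as much variance as the L-MMSE estimator. Let $\Gamma(M,s)$ be the supremum of $\Delta$ over all $N$, $\mathbf C_{\mathbf x}$, and $\mathbf D\in\mathbb R^{M\times N}$ with SNR at most $s$. An odd function of two bits is linear, so $\Gamma(M,s)=0$ for $M\le2$.

*2) Analytical Results:* The closest earlier work concerns the case $\Delta=0$. Fesl, Koller, and Utschick [4] identified instances in which the two estimators coincide and studied the gap numerically in others. Ding, Atzeni, Tölli, and Swindlehurst [5] gave a necessary and sufficient condition for coincidence, along with formulas for the PM in special configurations. These results were extended to correlated noise in [6]. None of these works bounds the gap uniformly over designs.

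A parallel question arises for the moment-based lower bounds on Fisher information in [7], [8], whose accuracy has been examined on examples. In antenna arrays, it is known that cubic distortion can add coherently and defeat linear processing [9], although distortion correlation is often negligible [10]. Our constructions use this mechanism.

### B. Contributions

We determine $\Gamma(M,s)$ up to absolute constants for all $M\ge3$ and $s>0$ (Theorem 1).

| SNR range | Order of $\Gamma(M,s)$ | Leading constant |
|---|---|---|
| $s\le 1/M$ | $(M-1)(M-2)s^4$ | $6(4-\pi)^2/\pi^4$, as $Ms\to0$ |
| $1/M\le s\le1$ | $Ms^3$ | $1/(12\pi)$, as $s\to0$ and $Ms\to\infty$ |
| $1\le s\le M^2$ | $M\sqrt s$ | not determined |
| $s\ge M^2$ | $M^2$ | not determined |

The upper bounds do not depend on $N$, and the lower bounds need only $N\le4$. The bound of order $M^2$ holds for every noise covariance, and even when the linear estimator of a scalar may use only two bits (Theorem 3). We also show that the threshold $s\asymp M^{-1/3}$ separates near-optimality from possible total failure under the normalization used in the experiments of [1] (Theorem 9).

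## II. The Worst-Case Gap

Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line. The constants in $O(\cdot)$ are also absolute.

Put $\mathbf g=\mathbf C_{\mathbf x}^{-1/2}\mathbf x$, and let the whitened design $\mathbf A=\mathbf D\mathbf C_{\mathbf x}^{1/2}$ have rows $\mathbf a_m^T$. Write $t_m=\mathbf a_m^T\mathbf g$ and $s_m=\|\mathbf a_m\|^2\le s$. With $\Phi$ the standard normal distribution function, define
$$\lambda=\sqrt{2/\pi},\qquad\theta(t)=2\Phi(t)-1,\qquad h(t)=\frac{\theta'(t)}{1-\theta(t)^2}.$$
The function $h$ is smooth and even, and it grows linearly. Hence, for all real $t$,
$$\theta(t)=\lambda(t-t^3/6)+O(|t|^5),\qquad|\theta(t)|\le\lambda|t|,\qquad h(t)=\lambda+O(t^2).\tag{3}$$

Given $\mathbf g$, the bits are independent with means $\theta_m=\theta(t_m)$. The score of $y_m$ with respect to $t_m$ is $\sigma_m=h(t_m)(y_m-\theta_m)$, so Gaussian integration by parts gives
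$$\mathbb E[\mathbf g|\mathbf y]=\mathbf A^T\,\mathbb E[\boldsymbol\sigma|\mathbf y].\tag{4}$$
Differentiating $\mathbb E\,\theta(t_m+x)=\theta(x/\sqrt{1+s_m})$ at $x=0$ and using Stein's lemma, we obtain
$$\beta_m:=\mathbb E\,\theta'(t_m)=\frac{\lambda}{\sqrt{1+s_m}},\qquad\mathbb E\,\theta'''(t_m)=-\frac{\beta_m}{1+s_m},\qquad\mathbb E[\mathbf gy_m]=\beta_m\mathbf a_m.\tag{5}$$
The arcsine law, applied with independent copies of the noise, gives for all $m,n$ (including $m=n$)
$$\mathbb E[\theta_m\theta_n]=\lambda^2\arcsin r_{mn},\qquad r_{mn}=\frac{\mathbf a_m^T\mathbf a_n}{\sqrt{(1+s_m)(1+s_n)}}.\tag{6}$$
We also set
$$\nu_m=\mathbb E[1-\theta_m^2],\qquad\alpha_m=\beta_m/\nu_m,\qquad\kappa_m=\beta_m^2/\nu_m.$$
For $s\le1$, we have $1/\nu_m=1+O(s)$, $\alpha_m=\lambda+O(s)$, and $\kappa_m\ge\lambda^2/(1+s)$.

For a square-integrable $V$, let $P(V)$ be the second moment of $\mathbb E[V|\mathbf y]$. Let $L(V)$ be the second moment of the orthogonal projection of $V$ onto the span of $y_1,\dots,y_M$. Both are maxima of $\mathbb E[Vf]^2/\mathbb E[f^2]$, taken over all functions $f(\mathbf y)$ and over linear ones, respectively. In particular, $L(V)$ depends on $V$ only through $\mathbb E[V\mathbf y]$.

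### A. Dependence on Sample Size and SNR

The following theorem is the main result of this paper.

**Theorem 1.** *Let $\varphi(M,s)=\min\{M^2s^4,Ms^3,M\sqrt s,M^2\}$. For all $M\ge3$ and $s>0$,*
$$c\,\varphi(M,s)\le\Gamma(M,s)\le C\,\varphi(M,s).\tag{7}$$
*Moreover,*
$$\Gamma(M,s)=\frac{6(4-\pi)^2}{\pi^4}(M-1)(M-2)s^4\,\bigl(1+O(Ms)\bigr)\qquad\text{if }Ms\le\tfrac12,\tag{8}$$
$$\Gamma(M,s)=\frac{Ms^3}{12\pi}+O(s^2+Ms^4)\qquad\text{if }s\le1.\tag{9}$$

**Remark 1.** The lower bounds apply to the excess MSE of every linear estimator, including the least-squares estimator of [1].

*Proof.* Step 1 reduces the problem to scalar targets. Steps 2–4 prove the upper bounds, and Step 5 assembles the lower bounds. We use Theorem 3 and Lemmas 6–8, whose proofs rely on nothing in this proof beyond Step 1.

*Step 1 (Scalar Targets):* Let $\mathbf C_{\mathbf x}=\sum_k\gamma_k\mathbf u_k\mathbf u_k^T$ be a spectral decomposition. Then
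$$1+\Delta=\frac{\sum_k\gamma_kP(\mathbf u_k^T\mathbf g)}{\sum_k\gamma_kL(\mathbf u_k^T\mathbf g)}.$$
If $\mathbf A\mathbf u_k=\mathbf 0$, both $k$th terms vanish. Otherwise both are positive. Conversely, given $\mathbf A$ and a unit vector $\mathbf u$, we may take $\mathbf C_{\mathbf x}=\mathbf u\mathbf u^T+\epsilon\mathbf I$ and $\mathbf D=\mathbf A\mathbf C_{\mathbf x}^{-1/2}$, and let $\epsilon\to0$. Therefore
$$1+\Gamma(M,s)=\sup\frac{P(\xi)}{L(\xi)},\qquad\xi=\mathbf u^T\mathbf g,\tag{10}$$
where the supremum is over all $\mathbf A$ with $\max_ms_m\le s$ and all unit vectors $\mathbf u$ with $\mathbf A\mathbf u\ne\mathbf 0$. Appending zero rows changes neither $P$ nor $L$. Hence $\Gamma$ is nondecreasing in both arguments.

*Step 2 (Upper Bound in (9)):* Let $s\le1$ and $\mathbf K=\operatorname{diag}(\kappa_m)$. Define
$$\mathbf u'=(\mathbf I+\mathbf A^T\mathbf K\mathbf A)^{-1}\mathbf u,\qquad\mathbf v=\mathbf A\mathbf u',\qquad\mathbf b=\mathbf A^T\mathbf K\mathbf v.$$
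Then $\mathbf u=\mathbf u'+\mathbf b$, $\mathbf v\ne\mathbf 0$, and
$$G:=\mathbf u^T\mathbf b=\mathbf v^T\mathbf K\mathbf v+\|\mathbf b\|^2\ge\lambda^2\|\mathbf v\|^2/(1+s).$$
Consider the linear statistic $\ell=\sum_mv_m\alpha_my_m$ and the variable $Z=\mathbf b^T\mathbf g+\mathbf v^T\boldsymbol\sigma$. By (4), $\mathbb E[Z|\mathbf y]=\mathbb E[\xi|\mathbf y]$. This is the integration by parts that underlies the van Trees inequality [11]. Put
$$Q=\sum_mv_m\alpha_m(y_m-\theta_m),\qquad X=\sum_mv_m\alpha_m(\theta_m-\beta_mt_m),$$
$$Y=\sum_mv_m\bigl(h(t_m)-\alpha_m\bigr)(y_m-\theta_m).$$
Then
$$\ell=\mathbf b^T\mathbf g+Q+X,\qquad Z=\mathbf b^T\mathbf g+Q+Y.\tag{11}$$

Both decompositions are orthogonal. Indeed, $Q$ and $Y$ have mean zero given $\mathbf g$, and $\mathbb E[X\mathbf g]=\mathbf 0$ by (5). Also, $\mathbb E[QY]=0$ because $\mathbb E[(h(t_m)-\alpha_m)(1-\theta_m^2)]=\beta_m-\alpha_m\nu_m=0$.

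Now $\mathbb EQ^2=\mathbf v^T\mathbf K\mathbf v$ and $\mathbb E[\xi\ell]=G$, while (3) gives $\mathbb EY^2\le Cs^2\|\mathbf v\|^2$. It follows that
$$P(\xi)\le\mathbb EZ^2\le(1+Cs^2)G,\qquad L(\xi)\ge\frac{G^2}{G+\mathbb EX^2}.\tag{12}$$

It remains to bound the distortion $X$. By (5) and (6),
$$\mathbb EX^2=\lambda^2\sum_{m,n}v_m\alpha_mv_n\alpha_n(\arcsin r_{mn}-r_{mn}),\qquad\|\mathbf b\|^2=\lambda^2\sum_{m,n}v_m\alpha_mv_n\alpha_nr_{mn}.\tag{13}$$
We have $|r_{mn}|\le\min\{s,1/2\}$. On this range, the Chebyshev polynomial bound $|r^3-\frac34s^2r|\le s^3/4$ implies
$$|\arcsin r-r-s^2r/8|\le s^3/24+Cs^5.$$
Furthermore, $(\sum_m|v_m|\alpha_m)^2\le M\sum_mv_m^2\kappa_m/\nu_m\le M(1+Cs)G$. Since $\lambda^2/24=1/(12\pi)$, we get
$$\frac{\mathbb EX^2}{G}\le\frac{s^2}{8}+(1+Cs)\frac{Ms^3}{12\pi}.\tag{14}$$
Together, (12) and (14) prove the upper bound in (9).

*Step 3 (Upper Bound in (8)):* Let $Ms\le1/2$. Since $\ell$ is linear, (11) gives $P(\xi)-L(\xi)\le P(Y-X)$.

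By Jensen's inequality and $(\log\Phi)''\ge-1$, every sign pattern has probability at least $2^{-M}e^{-Ms/2}$. Write $y_S=\prod_{m\in S}y_m$ and $\theta_S=\prod_{m\in S}\theta_m$. Parseval's identity on the cube then yields
$$P(Y-X)\le e^{Ms/2}\sum_{S\subseteq\{1,\dots,M\}}\mathbb E[(Y-X)y_S]^2.\tag{15}$$
The symmetry $(\mathbf g,\mathbf w)\mapsto(-\mathbf g,-\mathbf w)$ shows that only odd $|S|$ contribute. Put $q=2\lambda^2Ms\le2/\pi$. By (3) and Hölder's inequality,
$$\sum_{|S|=k}\mathbb E\,\theta_S^2\le\binom Mk(\lambda^2s)^k(2k-1)!!\le q^k.\tag{16}$$

We first treat $X$. We have
$$\mathbb E[Xy_n]=\lambda^2\sum_mv_m\alpha_m(\arcsin r_{mn}-r_{mn})=O(\sqrt M\,s^3\|\mathbf v\|).$$
For $|S|\ge3$, use $\mathbb E[Xy_S]^2\le\mathbb EX^2\,\mathbb E\theta_S^2$, the bound $\mathbb EX^2\le CMs^3\|\mathbf v\|^2$ from (13), and (16). In total,
$$\sum_S\mathbb E[Xy_S]^2\le CM^4s^6\|\mathbf v\|^2.$$

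We next treat $Y$. Let $\eta_m=\theta'(t_m)-\alpha_m(1-\theta_m^2)$. Conditioning on $\mathbf g$ gives
$$\mathbb E[Yy_S]=\sum_{m\in S}v_m\,\mathbb E[\eta_m\theta_{S\setminus\{m\}}].$$
Since $\mathbb E\eta_m=0$, the terms with $|S|=1$ vanish, and Taylor expansion gives
$$\eta_m=\lambda(\lambda^2-\tfrac12)(t_m^2-s_m)+O(t_m^4+s^2).$$
By the Cauchy–Schwarz inequality,
$$\sum_{|S|=k}\mathbb E[Yy_S]^2\le k\sum_mv_m^2\sum_{|S'|=k-1,\ m\notin S'}\mathbb E[\eta_m\theta_{S'}]^2.$$
For $k\ge5$, this is at most $Cks^2q^{k-1}\|\mathbf v\|^2$, and these terms sum to $O(M^4s^6\|\mathbf v\|^2)$. For $k=3$, we use
$$\mathbb E[\eta_m\theta_i\theta_j]=\lambda^3(2\lambda^2-1)(\mathbf a_m^T\mathbf a_i)(\mathbf a_m^T\mathbf a_j)+O(s^3).$$

The triangle inequality in $\ell_2$, applied to (15), now gives
$$P(\xi)-L(\xi)\le3\binom{M-1}2\lambda^6(2\lambda^2-1)^2s^4\|\mathbf v\|^2(1+CMs).$$
By (12) and (14), $L(\xi)\ge\lambda^2\|\mathbf v\|^2/(1+Cs)$. The upper bound in (8) follows, because
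$$\tfrac32\lambda^4(2\lambda^2-1)^2=6(4-\pi)^2/\pi^4.\tag{17}$$

*Step 4 (Upper Bound in (7)):* The function $h\theta'$ is bounded and integrable. Hence $\mathbb E\sigma_m^2=\mathbb E[(h\theta')(t_m)]\le C/\sqrt{1+s_m}$. By (5), $L(\xi)\ge\beta_m^2(\mathbf a_m^T\mathbf u)^2$ for every $m$. Therefore (4) gives
$$P(\xi)\le\sum_m(\mathbf a_m^T\mathbf u)^2\,\mathbb E\sigma_m^2\le CM\sqrt{1+s}\;L(\xi).$$
Theorem 3 gives $P(\xi)\le CM^2L(\xi)$. These two bounds cover $s\ge1$. Step 2 covers $1/(2M)\le s\le1$, and Step 3 covers the remaining range.

*Step 5 (Lower Bounds):* Lemmas 6 and 7 are the lower bounds in (8) and (9). Together with Lemma 8, they show that $\Gamma\ge c\varphi$ in each of the ranges
$$s\le c_0/M,\qquad C_0/M\le s\le c_0,\qquad s\ge5\text{ with }M\ge M_0,$$
for suitable absolute constants $c_0,C_0,M_0$.

The function $\Gamma$ is nondecreasing in $s$, and $\varphi(M,as)\le a^4\varphi(M,s)$ for $a\ge1$. So the bound extends first to $c_0/M\le s\le C_0/M$ and then to $c_0\le s\le5$. Finally, if $M<M_0$ and $s\ge5$, then $\Gamma(M,s)\ge\Gamma(M,5)\ge c$ while $\varphi\le M_0^2$. ∎

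Step 2 also provides a bound that can be evaluated for a given design. Here $\circ$ denotes entrywise products and powers.

**Corollary 2.** *If the SNR is at most $s\le1$, then*
$$\Delta\le C\bigl(s^2+\|(\mathbf D\mathbf C_{\mathbf x}\mathbf D^T)^{\circ3}\|_{\rm op}\bigr).$$

*Proof.* Let $\mathbf R=[r_{mn}]$. For positive semidefinite matrices, Schur's inequality states that $\|\mathbf U\circ\mathbf V\|_{\rm op}\le\|\mathbf U\|_{\rm op}\max_mV_{mm}$. Hence, for $k\ge3$,
$$\|\mathbf R^{\circ k}\|_{\rm op}\le\|\mathbf R^{\circ3}\|_{\rm op}\le\|(\mathbf A\mathbf A^T)^{\circ3}\|_{\rm op}.$$
The Taylor coefficients of the arcsine are summable, so (13) gives $\mathbb EX^2\le C\|(\mathbf A\mathbf A^T)^{\circ3}\|_{\rm op}\,G$. Now apply (12) and Step 1. ∎

### B. A Bound for Arbitrary Gaussian Noise

The score-based bound in Step 4 diverges as the noise vanishes. The next result shows that the gap nevertheless stays bounded.

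**Theorem 3.** *Let $M\ge2$, and let $(\xi,z_1,\dots,z_M)$ be zero-mean and jointly Gaussian, with $\operatorname{Cov}(\mathbf z)$ invertible. If $\mathbf y=\operatorname{sign}(\mathbf z)$, then*
$$P(\xi)\le CM^2L_2,\qquad\text{where}\quad L_2=\max_{i\ne j,\ \pm}\frac{\mathbb E[\xi(y_i\pm y_j)]^2}{\mathbb E[(y_i\pm y_j)^2]}\le L(\xi).$$
*In particular, $\operatorname{Cov}(\hat{\mathbf x}^{\rm PM})\preceq CM^2\operatorname{Cov}(\hat{\mathbf x}^{\rm L})$ in (1), for every invertible noise covariance.*

**Remark 2.** Quantization is essential here. Three unquantized measurements can nearly determine $\xi$ while every two of them are nearly independent of it.

**Remark 3.** The proof cuts the cells of a hyperplane arrangement with random circles, in the manner of Crofton's formula [12]. Step 2 is a Gaussian version of the classical use of covariogram concavity to control chord lengths; see [13].

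*Proof.* After rescaling, write $z_m=\mathbf n_m^T\mathbf g$. In this proof, $\mathbf g$ is a standard Gaussian vector that generates both $\xi$ and $\mathbf z$, and the $\mathbf n_m$ are linearly independent unit vectors. Then
$$P(\xi)=\sum_{\mathcal K}\frac{\mathbb E[\xi1_{\mathbf g\in\mathcal K}]^2}{\Pr(\mathbf g\in\mathcal K)},$$
where $\mathcal K$ runs over the open cones on which $\mathbf y$ is constant. We bound each term by a quantity whose sum over $\mathcal K$ can be counted.

Fix $\mathcal K$. Changing signs does not affect $L_2$, so assume $\mathcal K=\{\mathbf n_m^T\mathbf g>0\text{ for all }m\}$. Let $p$ be its Gaussian measure. Let
$$\mathcal F_i=\{\mathbf g\in\mathbf n_i^\perp:\ \mathbf n_m^T\mathbf g>0\text{ for all }m\ne i\}$$
be its $i$th facet, and let $p_i$ be the standard Gaussian measure of $\mathcal F_i$ within $\mathbf n_i^\perp$.

Put $\delta_m=\mathbb E[\xi z_m]$. We have $\mathbb E[\xi y_m]=\lambda\delta_m$ and $\mathbb E(y_i+y_j)^2=\frac4\pi\angle(\mathbf n_i,-\mathbf n_j)\le2\|\mathbf n_i+\mathbf n_j\|$. Hence
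$$(\delta_i+\delta_j)^2\le\pi L_2\|\mathbf n_i+\mathbf n_j\|\qquad(i\ne j).\tag{18}$$

*Step 1 (Pairing the Facets):* Let $\mathbf g'$ be an independent copy of $\mathbf g$. We call the stationary, reversible process $\mathbf g(\phi)=\mathbf g\cos\phi+\mathbf g'\sin\phi$ a Gaussian circle. The set of times it spends in $\mathcal K$ is an intersection of half-circles, so it is either empty or a single arc.

When the arc exists, let $\Lambda\le\pi$ be its length, and let $I$ and $J$ index the facets of entry and exit. Almost surely these are unique and distinct. We write $\Pr_*$ and $\mathbb E_*$ for conditioning on the existence of the arc.

Let $\phi_i$ be the time at which $\mathbf n_i^T\mathbf g(\phi)$ crosses zero upwards. Then
$$\mathbf g(\phi_i+\psi)=R_i\sin\psi\;\mathbf n_i+\mathbf k_i(\psi).\tag{19}$$
Here $R_i$ is standard Rayleigh, and $\mathbf k_i$ is an independent Gaussian circle in $\mathbf n_i^\perp$. This holds because $(R_i,\phi_i)$ depends only on the components along $\mathbf n_i$, and the orthogonal component is stationary.

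Up to a null set, $\{I=i\}=\{\mathbf k_i(0)\in\mathcal F_i\}$. Thus $\Pr(I=i)=p_i$, and reversibility gives $\Pr(J=i)=p_i$. The arc therefore exists with probability $\omega=\sum_ip_i$. By the divergence theorem,
$$\mathbb E[\xi1_{\mathbf g\in\mathcal K}]=\frac1{\sqrt{2\pi}}\sum_i\delta_ip_i=\frac{\omega}{2\sqrt{2\pi}}\,\mathbb E_*[\delta_I+\delta_J].$$
With $d=\|\mathbf n_I+\mathbf n_J\|$, inequality (18) gives
$$\mathbb E[\xi1_{\mathbf g\in\mathcal K}]^2\le L_2\,\omega^2\bigl(\mathbb E_*\sqrt d\,\bigr)^2.\tag{20}$$

*Step 2 (Long Arcs Are Rare):* Let $0<\phi<\pi$, $\tau=\tan(\phi/2)$, and $z_m'=\mathbf n_m^T\mathbf g'$. By stationarity,
$$\frac{\omega}{2\pi}\mathbb E_*(\Lambda-\phi)_+=\Pr\bigl(\mathbf g(-\tfrac\phi2)\in\mathcal K,\ \mathbf g(\tfrac\phi2)\in\mathcal K\bigr)=\Pr(z_m>\tau|z_m'|\text{ for all }m).$$
Marginals of log-concave functions are log-concave [14]. Hence, given $\mathbf g'$, the last probability is log-concave in $\tau$. At $\tau=0$ it has value $p$ and derivative $-(2\pi)^{-1/2}\sum_mp_m|z_m'|$.

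We apply the tangent bound to its logarithm, and then Jensen's inequality with weights $p_m/\omega$. This gives
$$\Pr(z_m>\tau|z_m'|\text{ for all }m)\le p\,\mathbb E\exp\Bigl(-\frac{\tau\omega|z_1'|}{\sqrt{2\pi}\,p}\Bigr)\le\frac{2p^2}{\tau\omega}.$$
Since $\tau\ge\phi/2$ and $\Pr_*(\Lambda>2\phi)\le\mathbb E_*(\Lambda-\phi)_+/\phi$, we conclude that
$$\Pr\nolimits_*(\Lambda>x\,p/\omega)\le Cx^{-2}\qquad(x>0).\tag{21}$$

*Step 3 (Short Arcs Join Nearly Opposite Facets):* Let $\omega_i$ be the probability that $\mathbf k_i$ meets $\mathcal F_i$, and put $\Omega(\mathcal K)=\sum_i\omega_i$. A circle in $\mathbf n_i^\perp$ visits at most $2(M-1)$ sign patterns of the other coordinates. Each such pattern is a facet of two cells. Therefore
$$\sum_{\mathcal K}\Omega(\mathcal K)\le4M(M-1).\tag{22}$$

On $\{I=i\}$, let $T\le\pi$ be the first positive time at which $\mathbf k_i$ leaves $\mathcal F_i$. For $m\ne i$, let $\mathbf e_m$ be the normalized projection of $\mathbf n_m$ onto $\mathbf n_i^\perp$. Put $\rho=\min_{m\ne i}\mathbf e_m^T\mathbf k_i(0)$, which is the distance from the entry point to the boundary of its facet.

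The circle $\mathbf k_i$ spends at most one arc in $\mathcal F_i$, so stationarity gives
$$\Pr(I=i,\ T\le\tau)\le\tau\omega_i/(2\pi)\qquad(\tau>0).$$
The velocity $\mathbf k_i'(0)$ is standard Gaussian and independent of $\mathbf k_i(0)$. With probability $\Phi(-1)$, its component along the minimizing $\mathbf e_m$ is at most $-1$, and then $T\le\arctan\rho\le\rho$. Hence also $\Pr(I=i,\ \rho\le\tau)\le C\tau\omega_i$.

Define $W=\max\{1/T,\ R_I/\rho\}$. Since $R_i$ has finite mean and is independent of $\mathbf k_i$, summing over $i$ gives
$$\Pr\nolimits_*(W>x\,\Omega/\omega)\le Cx^{-1}\qquad(x>0).\tag{23}$$

We claim that
$$d\le4\Lambda W.\tag{24}$$
If $T\le2\Lambda$, this follows from $d\le2$. Suppose instead that $T>2\Lambda$, and write $\mathbf n_J=-a\mathbf n_I+\sqrt{1-a^2}\,\mathbf e_J$ with $|a|<1$. The sinusoid $f(\psi)=\mathbf e_J^T\mathbf k_I(\psi)$ is positive on $[0,2\Lambda]$, so
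$$f(\Lambda)\ge f(\Lambda)\cos\Lambda=\tfrac12\bigl(f(0)+f(2\Lambda)\bigr)\ge\rho/2.$$
By (19), exit through facet $J$ means that $aR_I\sin\Lambda=\sqrt{1-a^2}\,f(\Lambda)$. Hence $a>0$ and $\sqrt{1-a^2}\le2R_I\Lambda/\rho$. Since $d^2=2(1-a)\le2(1-a^2)$, the claim follows.

*Step 4 (Summation):* Apply (21) at $x^{1/3}$ and (23) at $x^{2/3}$. By (24) and a union bound,
$$\Pr\nolimits_*(d>4x\,p\,\Omega/\omega^2)\le Cx^{-2/3}.$$
Because $2/3>1/2$, integrating this tail gives $(\mathbb E_*\sqrt d\,)^2\le Cp\,\Omega/\omega^2$. Then (20) yields
$$\mathbb E[\xi1_{\mathbf g\in\mathcal K}]^2/p\le CL_2\,\Omega(\mathcal K).$$
Summing over $\mathcal K$ with (22) completes the proof. ∎

As a consequence, we obtain the worst-case accuracy, at zero offset, of the Fisher information bound of [7], [8] that uses the mean and covariance of the bits.

**Corollary 4.** *Let $M\ge2$ and $\mathbf z\sim\mathcal N(\vartheta\boldsymbol\mu,\mathbf C_{\mathbf z})$, with $\mathbf C_{\mathbf z}$ invertible. Let $\mathbf y=\operatorname{sign}(\mathbf z)$ and $\mathbf m(\vartheta)=\mathbb E\mathbf y$. At $\vartheta=0$, the Fisher information of $\mathbf y$ is at most*
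$$CM^2\,\mathbf m'(0)^T\operatorname{Cov}(\mathbf y)^{-1}\mathbf m'(0),$$
*and the order $M^2$ is optimal.*

*Proof.* The score of $\mathbf z$ is $\xi=\boldsymbol\mu^T\mathbf C_{\mathbf z}^{-1}\mathbf z$. The Fisher information of $\mathbf y$ is then $P(\xi)$, and the quadratic form is $L(\xi)$. For optimality, use (10) and Lemma 8. Replacing a target by its conditional mean given $\mathbf z$ puts it in the above form and changes neither $P$ nor $L$. ∎

## III. Extremal Designs

We now construct designs that match the upper bounds. Two of them hide a weak coordinate behind the cubic distortion of a few strong ones. The next lemma lets us analyze them with the weak coordinate switched off.

**Lemma 5.** *Fix a whitened design with $M$ rows of squared norm at most $s$. Let $\boldsymbol\delta\ne\mathbf 0$ and $\Sigma=\sum_m\delta_m\sigma_m$. Then $\mathbb E[\Sigma y_m]=\delta_m\beta_m$, and*
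$$1+\Gamma(M,s)\ge P(\Sigma)/L(\Sigma).$$

*Proof.* The identity follows by conditioning on $\mathbf g$. For the inequality, use the rows $((1-\epsilon)\mathbf a_m^T,\ \epsilon\delta_m)$, which have squared norm at most $s$ for small $\epsilon>0$. Let $\xi$ be the new coordinate.

In this enlarged design, (4) gives $\mathbb E[\xi|\mathbf y]=\epsilon\,\mathbb E[\Sigma|\mathbf y]$, so $P(\xi)/L(\xi)=P(\Sigma)/L(\Sigma)$. The right-hand side is continuous at $\epsilon=0$, because every sign pattern has positive probability and $L(\Sigma)>0$. Now apply (10). ∎

### A. Designs for Low SNR

*1) One Repeated Row:* In the first regime, a scalar problem is asymptotically extremal.

**Lemma 6.** *The lower bound in (8) holds.*

*Proof.* Take $N=1$, $a_m=\sqrt s$ for all $m$, and $\xi=g$. Write $\theta=\theta(\sqrt s\,\xi)$, $\mu_k=\mathbb E\theta^k$, and $a=\lambda^2s$. By (3),
$$\mu_2=a\bigl(1-s+O(s^2)\bigr),\qquad\mu_4=a^2\bigl(3-10s+O(s^2)\bigr),$$
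$$\mathbb E[\xi\theta]=a^{1/2}\bigl(1-\tfrac12s+O(s^2)\bigr),\qquad\mathbb E[\xi\theta^3]=a^{3/2}\bigl(3-\tfrac{15}2s+O(s^2)\bigr).$$

Let $\bar y$ be the average of the bits, and let $U$ be the average of $y_S$ over $|S|=3$. Put $f=U-\gamma\bar y$, where
$$\gamma=\frac{\mathbb E[U\bar y]}{\mathbb E\bar y^2}=3\mu_2+\frac{(M-3)(\mu_4-3\mu_2^2)-6\mu_2^2}{1+(M-1)\mu_2}=a\bigl(3-3s-6a+O(Ms^2)\bigr).$$
By symmetry, $f$ is orthogonal to every $y_m$. Hence $P(\xi)-L(\xi)\ge\mathbb E[\xi f]^2/\mathbb Ef^2$. We have
$$\mathbb E[\xi f]=\mathbb E[\xi\theta^3]-\gamma\,\mathbb E[\xi\theta]=3a^{3/2}s\bigl(2\lambda^2-1+O(Ms)\bigr),$$
$$\mathbb Ef^2\le\mathbb EU^2=\binom M3^{-1}\sum_{j=0}^3\binom3j\binom{M-3}j\mu_{2j}=\binom M3^{-1}\bigl(1+O(Ms)\bigr).$$
Finally, $L(\xi)=\mathbb E[\xi\theta]^2/\mathbb E\bar y^2\le Ma$. Dividing and using (17) proves the claim. ∎

*2) Three Rows at $120^\circ$:* The Chebyshev polynomial in Step 2 of Theorem 1 attains its maximum at $r=s$ and $r=-s/2$. These are the inner products of an equilateral configuration in the plane.

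**Lemma 7.** *The lower bound in (9) holds.*

*Proof.* Let $n=\lfloor M/3\rfloor$. If $ns<1$, then $Ms^3\le5s^2$ and there is nothing to prove. Assume $ns\ge1$.

Take three vectors in $\mathbb R^2$ of length $\sqrt s$ that sum to zero, and use each as a row $n$ times. We index the groups by $k=1,2,3$, so that $t_1+t_2+t_3=0$, and drop the subscripts of $\beta,\nu,\kappa$. Let $\bar y_k$ be the group averages, and put $\varepsilon_k=\bar y_k-\theta(t_k)$. We apply Lemma 5 with all $\delta_m=1$, so that
$$\Sigma=n\sum_kh(t_k)\varepsilon_k.$$

By symmetry, the linear projection of $\Sigma$ is a multiple of $V=\sum_k\bar y_k$, and $\mathbb E[\Sigma V]=3\beta$. With $r=s/(1+s)$, equation (6) gives
$$\mathbb EV^2=\frac{3\nu}n+\lambda^2\Bigl(3\arcsin r-6\arcsin\frac r2\Bigr)\ge\frac{3\nu}n+\frac{3r^3}{4\pi}.$$
Since $\nu\le1$, we obtain
$$L(\Sigma)\le\frac{3n\kappa}{1+nr^3/(4\pi)}.\tag{25}$$

A nonlinear estimator can remove the distortion before summing. Fix a smooth odd function $F$ on $[-1,1]$ with $F(\theta(t))=\lambda t$ for $|t|\le1$. Then $F'(x)=1+O(x^2)$. Put $f=n\lambda\sum_kF(\bar y_k)$.

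On the event $\mathcal G=\{\max_k|t_k|\le1\}$, we have $\sum_kF(\theta(t_k))=0$. By (3), it follows that on $\mathcal G$,
$$|\Sigma-f|\le Cn\sum_k(t_k^2+\varepsilon_k^2)|\varepsilon_k|.$$
For $j\le3$, we have $\mathbb E[\varepsilon_k^{2j}|\mathbf g]\le Cn^{-j}$. Hence $\mathbb E[(\Sigma-f)^21_{\mathcal G}]\le Cn(s^2+n^{-2})\le Cns^2$, and $\mathbb E\Sigma^4\le Cn^2$.

Let $[\,\cdot\,]$ denote clipping to $[-\tau,\tau]$ with $\tau^2=n/s^2$. Since $\Pr(\mathcal G^c)\le6e^{-1/(2s)}$,
$$\mathbb E(\Sigma-[\Sigma])^2\le\frac{\mathbb E\Sigma^4}{\tau^2}\le Cns^2,\qquad\mathbb E([\Sigma]-[f])^2\le Cns^2+4\tau^2\Pr(\mathcal G^c)\le Cns^2.$$
The Cauchy–Schwarz inequality gives $\mathbb E\sigma_m^2\ge\beta^2/\nu=\kappa$. Therefore
$$P(\Sigma)\ge\mathbb E\Sigma^2-\mathbb E(\Sigma-[f])^2\ge3n\kappa(1-Cs^2).$$
Combining this with (25) gives $1+\Gamma(M,s)\ge(1-Cs^2)\bigl(1+nr^3/(4\pi)\bigr)$. The claim follows from $nr^3=Ms^3/3+O(s^3+Ms^4)$. ∎

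### B. A Design for High SNR

At high SNR we use three groups of rows, each of which locates a zero crossing. The three crossings satisfy an exact linear relation, which the weak coordinate disturbs.

**Lemma 8.** *If $M\ge4$ and $s\ge5$, then $1+\Gamma(M,s)\ge cM\min\{\sqrt s,M\}$.*

*Proof.* Let $n=\lfloor M/4\rfloor$ and $B=\min\{\sqrt{s/5},n\}\ge1$. Put $\zeta_j=1+j/n$ for $j=1,\dots,n$. Group 0 consists of $n$ copies of the row $(0,0,1)$. Groups 1, 2, and 3 consist of the rows
$$B(1,0,\zeta_j),\qquad B(0,1,\zeta_j),\qquad B(\tfrac12,\tfrac12,\zeta_j),$$
respectively. All squared norms are at most $5B^2\le s$. We apply Lemma 5 with
$$\delta_m=\frac{a_{m1}a_{m2}a_{m3}}{1+s_m}.$$
This is zero outside group 3 and at least $B/24$ in group 3.

*Step 1 (Linear Estimators):* Integration by parts and (5) give
$$\mathbb E[g_1g_2g_3y_m]=a_{m1}a_{m2}a_{m3}\,\mathbb E\theta'''(t_m)=-\delta_m\beta_m=-\mathbb E[\Sigma y_m].$$
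Hence $L(\Sigma)=L(g_1g_2g_3)\le1$.

*Step 2 (Predicting Group 3):* Put $q_1=-g_1/g_3$, $q_2=-g_2/g_3$, and $q_3=(q_1+q_2)/2$. Row $j$ of group $k\ge1$ then has $t=Bg_3(\zeta_j-q_k)$. The event $\mathcal G=\{q_1,q_2,g_3\in[1,2]\}$ has a fixed positive probability.

For $(q,\gamma)\in[1,2]^2$, define
$$\Psi(q,\gamma)=\int_1^2\theta\bigl(B\gamma(\zeta-q)\bigr)\,d\zeta.$$
Differentiation gives $\theta(1/2)\le-\partial_q\Psi\le2$ and $|\partial_\gamma\Psi|\le C/B$.

Condition on $\mathbf g\in\mathcal G$, and let $\bar y_k$ be the group averages. For $k\ge1$, the mean of $\bar y_k$ is a Riemann sum of a monotone function, so it is within $2/n$ of $\Psi(q_k,g_3)$. Since $1-\theta^2$ is unimodal and integrable, the variance of $\bar y_k$ is at most $n^{-2}(1+Cn/B)$. As $B\le n$, we obtain
$$\mathbb E[(\bar y_k-\Psi(q_k,g_3))^2|\mathbf g]\le\frac C{nB},\qquad\mathbb E[(\bar y_0-\theta(g_3))^2|\mathbf g]\le\frac1n.$$

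Let $\hat g_3\in[1,2]$ minimize $|\theta(\cdot)-\bar y_0|$. For $k=1,2$, let $\hat q_k\in[1,2]$ minimize $|\Psi(\cdot,\hat g_3)-\bar y_k|$. Define the residual
$$V=\bar y_3-\Psi\bigl(\tfrac12(\hat q_1+\hat q_2),\hat g_3\bigr).$$
By minimality, $|\hat g_3-g_3|\le C|\bar y_0-\theta(g_3)|$ and $|\hat q_k-q_k|\le C|\bar y_k-\Psi(q_k,\hat g_3)|$. The derivative bounds on $\Psi$ then give
$$|V|\le C\sum_{k=1}^3|\bar y_k-\Psi(q_k,g_3)|+\frac CB\,|\bar y_0-\theta(g_3)|.$$
Thus $\mathbb E[V^2|\mathbf g]\le C/(nB)$ on $\mathcal G$. Choose $\tau=C_1/\sqrt{nB}$ with an absolute constant $C_1\ge4$ so large that $\Pr(|V|\le\tau/2\,|\,\mathbf g)\ge1/2$ on $\mathcal G$. Note that $2/n\le\tau/2$.

*Step 3 (A Monotone Statistic):* Let $f$ be $V/\tau$ clipped to $[-1,1]$. Let $\nabla_mf$ be half the difference between its values at $y_m=+1$ and $y_m=-1$. For every $\mathbf g$,
$$\mathbb E[\sigma_mf|\mathbf g]=\theta'(t_m)\,\mathbb E[\nabla_mf|\mathbf g].$$
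For $m$ in group 3, $\nabla_mf$ is always nonnegative, and it equals $1/(n\tau)$ whenever $|V|\le\tau/2$. We may therefore discard the complement of $\mathcal G$.

On $\mathcal G$, at least $\lfloor n/B\rfloor$ rows of group 3 have $|t_m|\le2$. Hence
$$\mathbb E[\Sigma f]\ge\Pr(\mathcal G)\cdot\lfloor n/B\rfloor\cdot\frac B{24}\cdot\frac{\theta'(2)}{2n\tau}\ge\frac c\tau.$$
Since $|f|\le1$, we get $P(\Sigma)\ge cnB$. Step 1 and Lemma 5 complete the proof. ∎

### C. Isotropic Priors and Unit-Norm Rows

The last two constructions use anisotropic priors and a limit in which both estimators explain little variance. Neither feature is needed for linearization to fail beyond the threshold $s\asymp M^{-1/3}$.

**Theorem 9.** *Let $M\to\infty$ and $s=s(M)\le1$. Consider priors $\mathbf C_{\mathbf x}=s\mathbf I_N$ and designs with unit-norm rows.*

*(a) If $Ms^3\to0$, then $\Delta\to0$ uniformly over $N$ and $\mathbf D$.*

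*(b) If $Ms^3\to\infty$, then $N$ and $\mathbf D$ can be chosen so that*
$$\frac{\mathit{MSE}(\hat{\mathbf x}^{\rm PM})}{\operatorname{tr}\mathbf C_{\mathbf x}}\to0\qquad\text{and}\qquad\frac{\mathit{MSE}(\hat{\mathbf x}^{\rm L})}{\operatorname{tr}\mathbf C_{\mathbf x}}\to1.$$

*Proof.* Part (a) follows from Theorem 1.

For part (b), fix $k\ge2$ and $0<\epsilon\le1/2$. Let $N=k+\binom k2$, and label the coordinate vectors $\mathbf e_i$ and $\mathbf e_{ij}$, where $i,j\le k$ and $i<j$. Use each of the $N$ unit rows
$$\mathbf e_i,\qquad b(\mathbf e_i+\mathbf e_j)+\epsilon s\,\mathbf e_{ij},\qquad\text{with }b=\sqrt{(1-\epsilon^2s^2)/2},$$
at least $n=\lfloor M/N\rfloor$ times.

*Step 1 (Linear Estimators):* Let $H_{ij}=(g_i^2-1)g_j$. For a row of type $ij$, integration by parts and (5) give
$$\mathbb E[g_{ij}y_m]=\epsilon s^{3/2}\beta_m,\qquad\mathbb E[H_{ij}y_m]=-\frac{b^3s^{3/2}\beta_m}{1+s}.$$
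Both expectations vanish for all other rows. Hence
$$L(g_{ij})=\epsilon^2(1+s)^2b^{-6}L(H_{ij})\le C\epsilon^2.$$
Consequently, $\mathit{MSE}(\hat{\mathbf x}^{\rm L})/\operatorname{tr}\mathbf C_{\mathbf x}\ge1-k/N-C\epsilon^2$ for every $M\ge N$.

*Step 2 (Posterior Mean):* For each row type, apply $\theta^{-1}$ to the group average, with value zero if the average is $\pm1$. This estimates the corresponding predictor $t_i$ or $t_{ij}$ with error $O_P(n^{-1/2})$, uniformly in $s\le1$, because the predictors are bounded in probability. Now
$$g_i=\frac{t_i}{\sqrt s},\qquad g_{ij}=\frac{t_{ij}-b(t_i+t_j)}{\epsilon s^{3/2}}.$$
Since $ns^3\to\infty$, the error of the plug-in estimate of every coordinate tends to zero in probability.

Clipping such an estimate at $\pm\tau$ gives a limiting MSE of $\mathbb E(|g_1|-\tau)_+^2$, which is arbitrarily small for large $\tau$. By optimality of the PM, its normalized MSE tends to zero.

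Finally, a diagonal argument lets $k\to\infty$ and $\epsilon\to0$ slowly enough to preserve this limit. Since $k/N\to0$, Step 1 gives the second limit. ∎

## IV. Conclusions

We have determined the worst-case cost of linearizing probit regression, up to absolute constants, for every sample size and SNR. The agreement between linear and optimal estimation reported in [1] holds uniformly over designs exactly when $M\cdot\mathrm{SNR}^3$ is small. Beyond this threshold, cubic distortion can hide almost the entire signal from all linear estimators, and Corollary 2 identifies a quantity that must be large for this to happen at SNR at most one. The loss in explained variance never exceeds a factor of order $M^2$, whatever the dimension or noise covariance. The leading constants at high SNR, and the exact form of the crossover at $Ms\asymp1$, remain open.
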